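# WAVELET ESTIMATION OF SERIAL DEPENDENCE FROM TRUNCATED OBSERVATIONS WHEN THE RETENTION PROBABILITY VANISHES AT THE ORIGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Left-truncation removes terms from a stationary sequence of lifetimes without recording where they stood. We ask how well the joint density of two consecutive lifetimes can still be estimated. The lifetimes lie in $[0,1]$, their bivariate densities lie in a Hölder ball, and $\alpha(k)\le\exp(-ak^b)$. The truncation variables are i.i.d. and independent of the lifetimes, with a known distribution function that vanishes like a power at the origin. We determine the logarithm of the minimax mean integrated squared error (MISE) up to constant factors. Its magnitude is $(\log n)^{b/(b+1)}$ for $b\ge1$, $(\log n)^{(2b-1)/(3b-1)}$ for $1/2<b<1$, $(\log\log n)^2$ for $b=1/2$, and $\log\log n$ for $b<1/2$. A wavelet estimator attains these orders, and the same orders govern the lag-one autocovariance.

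*Keywords:* Wavelet density estimator; truncated data; $\alpha$-mixing; minimax rate; moment problem.

AMS Subject Classification: 62G07, 62M10, 41A10

## 1. Introduction

Wavelet estimation of a marginal density is well understood, even for incomplete and dependent data. Hall and Patil [8] found the MISE expansion of the thresholded estimator for complete samples, and Cai and Liang [3] carried it over to left-truncated $\alpha$-mixing observations. Their estimator rests on the product-limit estimator of Lynden-Bell [11]. For the theory of the latter with independent data, see Woodroofe [20] and Stute and Wang [18]. Sun and Zhou [19] studied kernel estimators for truncated dependent data.

In these works dependence is a nuisance. For instance, condition (A2) of [3] bounds the joint densities of pairs of observations in order to control covariances. It is natural to ask whether the joint density of two consecutive lifetimes can itself be estimated. The obstacle is that neighbours in the sample are separated by an unknown number of lost items. We know of no published treatment of this question in the truncation model.

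The closest work concerns losses that do not depend on the values lost. Bahamonde *et al.* [1] estimate autocovariances when the missing positions are known, and the recovery of a spectrum from randomly timed samples goes back to Shapiro and Silverman [17]. Chen *et al.* [4], Mazooji and Shomorony [13] and Rubinstein [15] estimate substring statistics from the output of a deletion channel. For a fixed deletion probability, polynomially many traces recover the substring counts [4]. For the related erasure model with retention probability $p$, Polyanskiy *et al.* [14] found the squared error rate $n^{-\min\{1,p/(1-p)\}}$, up to logarithms. Under truncation, however, the retention probability depends on the lifetime, and in basic examples such as length-biased sampling it tends to zero at the origin. We treat this case, in which the rates are of a different kind.

Let $\{X_k,k\in\mathbb Z\}$ be a strictly stationary sequence of lifetimes in $[0,1]$, and let $f_j$ be the density of $(X_0,X_j)$. Let $\{T_k\}$ be i.i.d. with distribution function (df) $G$ and independent of $\{X_k\}$. Item $k$ is retained if $T_k\le X_k$, and $\gamma=P(T_0\le X_0)$. We observe the first $n$ retained pairs with $k\ge1$, in order but without their indices, and denote them by $(X_i^*,T_i^*)$, $1\le i\le n$. The mixing coefficients of the lifetimes are
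$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\}.$$

Suppose that $\alpha(k)\le\exp(-ak^b)$, that the $f_j$ lie in a Hölder ball, and that $G$ is known and lies between two powers of $x$ near $0$. We prove that the minimax MISE for $f_1$ lies between $e^{-C\Lambda_n}$ and $e^{-c\Lambda_n}$, where
$$\Lambda_n=\begin{cases}(\log n)^{b/(b+1)},&b\ge1,\\ (\log n)^{(2b-1)/(3b-1)},&1/2<b<1,\\ (\log\log n)^2,&b=1/2,\\ \log\log n,&0<b<1/2.\end{cases}\tag{1.1}$$
In particular, geometric mixing gives $\Lambda_n=\sqrt{\log n}$. The constants $c$ and $C$ are not matched.

Section 2 defines the estimator. The results are stated in Sec. 3 and proved in Sec. 4. The Appendix contains the auxiliary lemmas on mixing and on polynomials.

## 2. Notation and Wavelet-Based Estimator

Write $\Lambda=\Lambda_n$. In the four cases of (1.1), let $\lambda(K)$ be $K^b$, $K^{2-1/b}$, $(\log K)^2$ and $\log K$, respectively. Then
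$$\lambda(K)\asymp\Lambda\quad\text{whenever}\quad K\asymp(\log n)/\Lambda.\tag{2.1}$$
Let $\beta_2$ be such that $G(x)\ge x^{\beta_2}$ near $0$. For a small constant $\eta\in(0,1/10]$, put
$$t=e^{-\Lambda/2},\qquad\delta=t^{1/\beta_2},\qquad K=\lfloor\eta(\log n)/\Lambda\rfloor,\qquad\chi(x)=I(x\ge\delta).$$
Thus $G\ge t$ on $[\delta,1]$ for large $n$.

We first estimate $\theta=\theta(u,v)=Eu(X_0)v(X_1)$ for measurable $u,v:[0,1]\to[-1,1]$. Set $\bar u=u\chi$ and $\bar v=v\chi$. For a bounded weight function $w$, define
$$S_r(w)=\frac1n\sum_{i=1}^{n-r-1}\frac{\bar u(X_i^*)}{G(X_i^*)}\Big\{\prod_{j=1}^rw(X_{i+j}^*)\Big\}\frac{\bar v(X_{i+r+1}^*)}{G(X_{i+r+1}^*)}.$$
Let $\Pi(x)=\sum_{r=0}^Kp_r\binom xr$ be the polynomial of Lemma A.2. It equals $1$ at $0$ and is small, in a weighted sense, at the positive integers. We use part (i) of that lemma with $\tau=t$ if $b<1/2$. We use part (ii) with $A=a_0$ from Lemma A.1 if $1/2\le b<1$, and with $A=a$ if $b\ge1$.

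For $b<1$, put
$$W=\sum_{r=0}^Kp_rS_r(w_*),\qquad w_*=\chi(1-G)/G.\tag{2.2}$$
The statistic $S_r(w_*)$ estimates a weighted $r$th binomial moment of the number of items lost between two neighbours. The polynomial $\Pi$ approximately selects the event that none was lost.

For $b\ge1$ we lower the retention probability of all lifetimes above $\delta$ to a common value $z\le t$, and then extrapolate to $z=1$. Further thinning followed by extrapolation is used for the deletion channel in [4], and resembles the method of Cook and Stefanski [6]. Let $Q=2K+2$. For a function $h$ on $(0,t]$, let $\sum_{r<Q}h_rz^r$ be its interpolation polynomial at the nodes $it/Q$, $1\le i\le Q$, and set
$$\mathcal Lh=h_0+\sum_{r=0}^K(-1)^rp_rh_{r+1}.$$
Then put
$$W=\mathcal L\hat\Psi,\qquad\hat\Psi(z)=z\sum_{0\le r\le n^{1/8}}S_r(w_z),\qquad w_z=1-z\chi/G.\tag{2.3}$$

In both cases, let $\hat\gamma=1/\max\{1,n^{-1}\sum_{i=1}^n\chi(X_i^*)/G(X_i^*)\}$, and let $\hat\theta(u,v)$ be the point of $[-1,1]$ nearest to $\hat\gamma W$.

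Now let $\phi_l$, $1\le l\le2^J$, be the orthonormal scaling functions at level $J$ of a wavelet basis on $[0,1]$ as in [5]; the Haar basis is allowed. Put $B_J=\max_l\|\phi_l\|_\infty=O(2^{J/2})$ and $J=\lfloor\eta'\Lambda\rfloor$, where $\eta'>0$ is small. Our estimator of $f_1$ is
$$\hat f_1(x,y)=\sum_{l,l'}B_J^2\,\hat\theta(\phi_l/B_J,\phi_{l'}/B_J)\,\phi_l(x)\phi_{l'}(y).\tag{2.4}$$

## 3. Main Results

Below, $c$ and $C$ are positive constants that may vary between occurrences. They do not depend on $n$, $u$, $v$ or the particular law of $\{X_k\}$. The Hölder norm $\|\cdot\|_{C^s}$ on $[0,1]^2$ is normalized so that it dominates the supremum norm and $\|1\|_{C^s}=1$. Fix $a,b,s>0$ and $R>1$. Our assumptions are as follows.

**(A1)** $\alpha(k)\le\exp(-ak^b)$ for all $k\ge1$.

**(A2)** For all $j\ge1$, the density $f_j$ exists and $\|f_j\|_{C^s}\le R$.

**(A3)** There are $0<\beta_1\le\beta_2$ such that $x^{\beta_2}\le G(x)\le x^{\beta_1}$ for all small $x>0$.

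Let $\mathcal P$ be the class of stationary laws satisfying (A1) and (A2).

**Remark 3.1.** Conditions (A1) and (A2) concern the sequence before truncation, whereas their counterparts in [3] concern the observed sequence. Condition (A3) covers length-biased sampling, $G(x)=x$. It also covers $G(x)=\sqrt x$, for which the marginal df $F$ satisfies the classical condition $\int dF/G<\infty$ throughout $\mathcal P$.

### 3.1. Mean integrated squared error

**Theorem 3.1.** *Let $G$ be known and satisfy (A3). If $\eta$, and then $\eta'$, are small enough, there is $c>0$ such that for large $n$*
$$\sup_{\mathcal P}\sup_{u,v}E\{\hat\theta(u,v)-\theta(u,v)\}^2\le e^{-c\Lambda_n},\qquad\sup_{\mathcal P}E\int(\hat f_1-f_1)^2\le e^{-c\Lambda_n}.$$
*If a df $\hat G$ satisfies $P(\|\hat G-G\|_\infty>n^{-1/3})=O(n^{-1})$ uniformly over a subclass of $\mathcal P$, the bounds hold over that subclass with $G$ replaced by $\max(\hat G,t)$ in the estimators.*

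Since $\operatorname{Cov}(X_0,X_1)=\theta(\mathrm{id},\mathrm{id})-\theta(\mathrm{id},1)^2$, a bound of the same form holds for the lag-one autocovariance.

**Remark 3.2.** The last assertion allows $G$ to be unknown. Suppose that $G(x_0)=1$ and $P(X_0\ge x_0)\ge d_0>0$, with $x_0$, $d_0$ and $\beta_2$ known. Lifetimes above $x_0$ are always retained, so the truncation times attached to the first $\lfloor d_0n/2\rfloor$ of them are i.i.d. from $G$. By Chebyshev's inequality they all belong to the sample with probability $1-O(n^{-1})$. By the Dvoretzky–Kiefer–Wolfowitz inequality, their empirical df can serve as $\hat G$.

### 3.2. Optimality

**Theorem 3.2.** *Let $G$ satisfy (A3), and let $\mathcal P_0$ consist of the laws in $\mathcal P$ with uniform marginal. There is $C$ such that for large $n$*
$$\inf_{\tilde f}\sup_{\mathcal P_0}E\int(\tilde f-f_1)^2\ge e^{-C\Lambda_n},\qquad\inf_{\tilde\rho}\sup_{\mathcal P_0}E\{\tilde\rho-\operatorname{Cov}(X_0,X_1)\}^2\ge e^{-C\Lambda_n}.$$
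*The infima are over all estimators, which may use $G$.*

**Theorem 3.3.** *Let $G$ be known and satisfy (A3), and let $m\ge2$. Over the $m$-dependent stationary laws satisfying (A2), the minimax risks for $f_1$ and for $\operatorname{Cov}(X_0,X_1)$ lie between $n^{-C/m}$ and $n^{-c/m}$ for $n\ge n_0(m)$, with $c,C$ independent of $m$. If instead (A1) is replaced by $\alpha(k)\le\bar\alpha(k)$, for any strictly positive sequence $\bar\alpha$, neither risk is $O(n^{-\epsilon})$ for any $\epsilon>0$.*

**Remark 3.3.** The orders (1.1) can be read as follows. Accuracy $e^{-\Lambda}$ requires accounting for lifetimes whose retention probability is exponentially small in $\Lambda$. A sample of size $n$ reveals only about $K=(\log n)/\Lambda$ moments of the length of a run of such lifetimes. Under the tail bound $e^{-aj^b}$, these moments determine the mass at zero to accuracy about $e^{-\lambda(K)}$, which leads to (2.1). The transition at $b=1/2$ is the determinacy threshold of the Stieltjes moment problem for the weight $e^{-x^b}$. The parameters $a,s,\beta_1,\beta_2$ affect only the constants.

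## 4. Proof of Main Results

Write $g_k=G(X_k)$, $\chi_k=\chi(X_k)$ and $\Delta_k=I(T_k\le X_k)$. We use the standard bound $|\operatorname{Cov}(U,V)|\le4\alpha(k)$ for variables bounded by $1$ that depend on a past and a future at distance $k$. Throughout, $n$ is large.

**Proof of Theorem 3.1.** Since $|\hat\theta-\theta|\le|W-\theta/\gamma|+|\hat\gamma-\gamma|/\gamma$, and $\gamma$ is bounded below by Lemma A.1, the first bound follows from
$$\|W-\theta/\gamma\|_2+\|\hat\gamma-\gamma\|_2\le e^{-c\Lambda}.\tag{4.1}$$
By orthonormality, (4.1) also gives
$$E\int(\hat f_1-f_1)^2\le C2^{4J}e^{-2c\Lambda}+C2^{-2J\min(s,1)},$$
which yields the second bound for small $\eta'$. We prove (4.1) in four lemmas. Call an index $k$ *low* if $X_k<\delta$. By (A2),
$$P(X_0<\delta)\le R\delta\le e^{-c_0\Lambda},\qquad c_0=1/(4\beta_2).\tag{4.2}$$

**Lemma 4.1.** *Define*
$$\mu_r(w)=\sum_{k\ge r}\ \sum_{I\subset\{1,\dots,k\},\,|I|=r}E\Big[\bar u(X_0)\bar v(X_{k+1})\prod_{i\in I}g_iw(X_i)\prod_{i\in\{1,\dots,k\}\setminus I}(1-g_i)\Big].$$
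*For $0\le r\le n^{1/8}$,*
$$\|S_r(w)-\mu_r(w)/\gamma\|_2\le Ct^{-2}\max(1,\|w\|_\infty)^rn^{-1/4}.$$
*Also $\|\hat\gamma-\gamma\|_2\le C(\delta+t^{-1}n^{-1/4})$.*

**Proof.** Let $\varphi$ be a function of $r+2$ variables with $|\varphi|\le1$. Let $Y_k$ be $\Delta_k$ times the value of $\varphi$ at the first $r+2$ retained lifetimes with index at least $k$. With $n'=\lceil n/\gamma\rceil$,
$$\Big|\sum_{i=1}^{n-r-1}\varphi(X_i^*,\dots,X_{i+r+1}^*)-\sum_{k=1}^{n'}Y_k\Big|\le r+1+\Big|n-\sum_{k=1}^{n'}\Delta_k\Big|,$$
and the right side has $L^2$ norm $O(\sqrt n)$.

Put $h=\lceil\sqrt n\rceil$. Let $Y_k'=Y_k$ if $[k,k+h)$ contains at least $r+2$ retained indices, and $Y_k'=0$ otherwise. Lemma A.1 gives $\|Y_k-Y_k'\|_2^2\le C/h$. Since $Y_k'$ depends only on the indices in $[k,k+h)$, we have $\operatorname{Var}(\sum_{k\le n'}Y_k')\le Cnh$. Hence $n^{-1}\sum_i\varphi(X_i^*,\dots,X_{i+r+1}^*)$ is within $Cn^{-1/4}$ of $EY_0/\gamma$ in $L^2$.

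Apply this, after scaling, to the summand of $S_r(w)$. Conditioning on $\{X_k\}$ and summing over the positions of the retained items gives $EY_0=\mu_r(w)$. Likewise, the average in $\hat\gamma$ is within $Ct^{-1}n^{-1/4}$ of $E\chi_0/\gamma$ in $L^2$. Finally, $x\mapsto1/\max(1,x)$ is $1$-Lipschitz. $\square$

**Lemma 4.2.** *If $b<1$, then (4.1) holds.*

**Proof.** We have $|p_r|\le C^K=n^{o(1)}$, $\|w_*\|_\infty\le1/t$ and $t^{-K}\le n^{\eta/2}$. By Lemma 4.1, $W$ is within $n^{\eta/2-1/4+o(1)}$ of $\gamma^{-1}\sum_rp_r\mu_r(w_*)$ in $L^2$.

Put $N_k=\chi_1+\dots+\chi_k$. Since $g_iw_*(X_i)=\chi_i(1-g_i)$, the sum over $I$ produces the factor $\binom{N_k}r$. Hence
$$\sum_{r=0}^Kp_r\mu_r(w_*)=E\sum_{k\ge0}\bar u(X_0)\bar v(X_{k+1})\Pi(N_k)\prod_{i=1}^k(1-g_i).$$
For each $j$, at most one $k$ has both $N_k=j$ and $\chi_{k+1}=1$. The term with $j=0$ is bounded by $1$, and equals $u(X_0)v(X_1)$ unless $0$ or $1$ is low. For the term with $j\ge1$ we have $k\ge j$, and $j$ of the factors $1-g_i$ are at most $e^{-t}$. By Lemma A.1,
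$$\Big|\sum_rp_r\mu_r(w_*)-\theta\Big|\le4R\delta+\sum_{j\ge1}|\Pi(j)|\min\{Ce^{-a_0j^b},e^{-tj}\}.$$
If $b\ge1/2$, the last sum is at most $e^{-c\Lambda}$ by Lemma A.2(ii) and (2.1). If $b<1/2$, then $t=(\log n)^{-1/2}$ and $tK\ge(\log n)^{1/3}$, so Lemma A.2(i) gives the same conclusion. $\square$

For $b\ge1$, put $\rho_k=\operatorname{Cov}(\bar u(X_0),\bar v(X_{k+1}))$ and
$$\Psi(z)=z\sum_{k\ge0}E\Big[\bar u(X_0)\bar v(X_{k+1})\prod_{i=1}^k(1-z\chi_i)\Big],$$
$$\Psi_0(z)=E\bar u(X_0)E\bar v(X_0)+z\sum_{k\ge0}(1-z)^k\rho_k.$$
The data estimate $\Psi$, while the function we wish to extrapolate is $\Psi_0$. A uniform bound of order $\delta$ on their difference would not suffice, because $\mathcal L$ can amplify errors by about $t^{-K}$. We need to control the difference coefficient by coefficient.

**Lemma 4.3.** *Let $b\ge1$ and $K_0=\Lambda^{1/b}$. Assume (4.2), and assume the bound in (A1) for $k\ge K_0$. There are $\epsilon_0,c_1>0$, depending only on $a$ and $\beta_2$, with the following property for large $\Lambda$. If $1\le Q\le\epsilon_0K_0$, there is a polynomial $\Theta$ of degree less than $Q$, with all coefficients bounded by $e^{-c_1\Lambda}$, such that*
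$$|\Psi(z)-\Psi_0(z)-\Theta(z)|\le3t^Q,\qquad0<z\le t.$$

**Proof.** If $j$ indices are at mutual distance at least $h\ge K_0$, then splitting off one index at a time gives
$$P(\text{all }j\text{ indices are low})\le e^{-c_0\Lambda j}+2e^{-ah^b}.\tag{4.3}$$

*Step 1: expansion in the number of low indices.* Mark each positive index independently with probability $z$, and let $\sigma_1<\sigma_2<\cdots$ be the marked indices. Then $\Psi(z)=E\bar u(X_0)\bar v(X_\sigma)$, where $\sigma$ is the first marked index that is not low. Thus $\Psi=\sum_{d\ge0}\Psi_d$, where
$$\Psi_d(z)=E\big[\bar u(X_0)(1-\chi_{\sigma_1})\cdots(1-\chi_{\sigma_d})\bar v(X_{\sigma_{d+1}})\big].\tag{4.4}$$
For $d=0$ this agrees with the earlier definition.

Let $D=2C_1Q$, where $C_1$ is a large integer depending on $a$ and $c_0$. We take $\epsilon_0$ so small that $D\le\Lambda$, and put $h=D\Lambda$. The terms with $d>D$ contribute at most the probability that $\sigma_1,\dots,\sigma_D$ are all low. The probability that at least half of the first $D$ gaps between marks are at most $h$ is bounded by $(4th)^{D/2}$. Outside this event, (4.3) applies with $j=D/2$. For large $C_1$ we obtain
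$$\Big|\sum_{d>D}\Psi_d(z)\Big|\le e^{-D\Lambda/8}+e^{-c_0D\Lambda/2}+2e^{-aD\Lambda}\le t^Q.\tag{4.5}$$

*Step 2: centring.* This step uses a form of the centred moments of [16]. Fix $1\le d\le D$, and let $m(k_1,\dots,k_{d+1})$ be the expectation in (4.4) given that the successive gaps are $k_1,\dots,k_{d+1}$. We also allow $k_i=\infty$: the product is then cut at each infinite gap, and the expectations of the pieces are multiplied. For $S\subset\{1,\dots,d+1\}$ and $\mathbf k\in\{1,2,\dots\}^S$, put
$$m_S(\mathbf k)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}m(\mathbf k^{S'}),$$
where $\mathbf k^{S'}$ has entries $k_i$ on $S'$ and $\infty$ elsewhere. Write $\ell=|S|$ and $k=\sum_{i\in S}k_i$. Möbius inversion gives $m=\sum_Sm_S$. Since the gaps are independent and geometric,
$$\Psi_d(z)=\sum_S\sum_{\mathbf k}z^\ell(1-z)^{k-\ell}m_S(\mathbf k).\tag{4.6}$$

*Step 3: two bounds on $m_S$.* Each $m(\mathbf k^{S'})$ has at least $d+2-\ell$ pieces. Every piece other than the first and last contains a factor $1-\chi$, and at least one piece does so because $d\ge1$. Therefore
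$$|m_S(\mathbf k)|\le2^\ell e^{-c_0\Lambda\max(1,d-\ell)}.\tag{4.7}$$
With $x=k/K_0$ and $c'=\min(a,c_0/4)$, we claim also that
$$|m_S(\mathbf k)|\le3\cdot2^\ell e^{-c'\Lambda\sqrt x}.\tag{4.8}$$
For $x<16$ this follows from (4.7). Let $x\ge16$, and now put $h=K_0\sqrt x$, so that $h^b\ge\Lambda\sqrt x$.

If some $k_i\ge h$, pair each $S'$ not containing $i$ with $S'\cup\{i\}$. Each pair contributes at most $4\alpha(k_i)$ in absolute value, and (4.8) follows.

Otherwise, place the $d+2$ factors of (4.4) on a line, using gap $k_i$ for $i\in S$ and gap $0$ for $i\notin S$. Their positions run from $0$ to $k$ in steps smaller than $h$. So each interval $[(2j-1)h,2jh)$ with $1\le j\le k/(2h)$ contains a factor $1-\chi$. Select one from each interval, which gives at least $\sqrt x/4$ factors. In $m(\mathbf k^{S'})$, regard different pieces as coming from independent copies of $\{X_k\}$. Selected factors in the same piece are at distance at least $h$. The argument for (4.3) therefore gives
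$$|m(\mathbf k^{S'})|\le e^{-c_0\Lambda\sqrt x/4}+2e^{-a\Lambda\sqrt x},$$
and (4.8) follows again.

Put $c_2=c'/2$ and $\omega_k=\exp\{-c_2\Lambda(1+\sqrt{k/K_0})\}$. The geometric mean of (4.7) and (4.8) gives $|m_S(\mathbf k)|\le2\cdot8^\ell4^{-d}\omega_k$. There are $2^{d+1}$ sets $S$, and for each of them at most $\binom k\ell$ vectors $\mathbf k$ with sum $k$. Hence (4.6) yields
$$\sum_{d=1}^D\Psi_d(z)=\sum_{\ell=0}^{D+1}\sum_{k\ge\ell}\kappa_{\ell,k}z^\ell(1-z)^{k-\ell},\qquad|\kappa_{\ell,k}|\le4\cdot8^\ell\binom k\ell\omega_k.\tag{4.9}$$

*Step 4: Taylor coefficients.* Let $V_r=4\cdot9^r\sum_k\binom kr\omega_k$. For $r\le D+1$ we have $r\le\epsilon K_0\le\epsilon\Lambda$, where $\epsilon=(2C_1+1)\epsilon_0<1$. Using $x^r\le e^{2r\sqrt x}$ and $y^r/r!\le\epsilon^{-r}e^{\epsilon y}$, we get
$$9^r\binom kr\le\frac{(9K_0)^r}{r!}x^r\le\exp\big\{\big(\epsilon\log(1/\epsilon)+9\epsilon+2\epsilon\sqrt x\big)\Lambda\big\}.$$
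Moreover $\Lambda\sqrt x\ge\sqrt{\Lambda k}$. So for small $\epsilon_0$ we have $V_r\le e^{-c_2\Lambda/2}$ for all $r\le D+1$.

Let $\Theta$ be the sum of the Taylor polynomials at $0$, of degree $Q-1$, of the terms in (4.9). Since $\binom k\ell\binom{k-\ell}{r-\ell}=\binom kr\binom r\ell$, its $r$th coefficient is bounded by $V_r$. By the same identity, the remainders of the terms with $\ell\le Q$ total at most $V_Qz^Q$. The terms with $\ell>Q$ total at most $\sum_{Q<\ell\le D+1}V_\ell z^\ell\le z^Q$. Together with (4.5), this proves the lemma with $c_1=c_2/2$. $\square$

**Lemma 4.4.** *If $b\ge1$ and $\eta$ is small, then (4.1) holds.*

**Proof.** The absolute values of the coefficients of the $i$th Lagrange polynomial for the nodes $1,\dots,Q$ sum to $i\binom{Q+1}{i+1}$. These numbers total at most $4^Q$. After rescaling the nodes, we see that $\mathcal L$ is a combination of point evaluations whose absolute weights sum to at most
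$$(CQ/t)^{K+1}.\tag{4.10}$$

For $z\le t$ we have $0\le w_z\le1$ and $1-g_i+g_iw_z(X_i)=1-z\chi_i$. Thus $\Psi(z)=z\sum_r\mu_r(w_z)$. With $h=\lfloor n^{1/8}\rfloor$, telescoping and Chebyshev's inequality give
$$z\sum_{r>h}|\mu_r(w_z)|\le E\sum_{k>h}z\chi_{k+1}\prod_{i=1}^k(1-z\chi_i)\le E\prod_{i=1}^h(1-z\chi_i)\le e^{-zh/2}+C/h.$$
By Lemma 4.1, $\|\hat\Psi(z)-\Psi(z)/\gamma\|_2\le Ct^{-1}n^{-1/8}$ at every node. Hence
$$\|W-\mathcal L\Psi/\gamma\|_2\le(CQ/t)^{K+2}n^{-1/8}\le n^{\eta/2-1/8+o(1)}.\tag{4.11}$$

Let $\Theta_0$ be the Taylor polynomial of $\Psi_0$ at $0$ of degree $Q-1$. Its coefficient of $z^{r+1}$ is $(-1)^r\sum_k\binom kr\rho_k$, and
$$|\Psi_0(z)-\Theta_0(z)|\le4z^Q\sum_k\binom k{Q-1}e^{-ak}\le(Cz)^Q.$$
By Lemma A.2(ii), (2.1) and (4.2),
$$\mathcal L\Theta_0=E\bar u(X_0)E\bar v(X_0)+\sum_{k\ge0}\Pi(k)\rho_k=\theta+O(e^{-c\Lambda}).$$
Since $K\le\eta\Lambda^{1/b}\le\eta\Lambda$, Lemma 4.3 applies for small $\eta$, and $|\mathcal L\Theta|\le C^Ke^{-c_1\Lambda}\le e^{-c_1\Lambda/2}$. Finally, (4.10) and $Q=2K+2$ give
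$$|\mathcal L(\Psi-\Theta_0-\Theta)|\le(CQt)^{K+1}\le e^{-\Lambda/4}.$$
These bounds, (4.11) and Lemma 4.1 prove (4.1). $\square$

It remains to treat an estimated $G$. On the event $\|\hat G-G\|_\infty\le n^{-1/3}$, each factor in $S_r$ changes by at most $t^{-2}n^{-1/3}$ and keeps its bound, which is $1$ for $w_z$ and $1/t$ for the others. Thus $W$ changes by at most $n^{\eta/2+1/4-1/3+o(1)}$, and $\hat\gamma$ by at most $t^{-2}n^{-1/3}$. Both changes are negligible. On the complementary event we use $|\hat\theta-\theta|\le2$. This completes the proof of Theorem 3.1. $\square$

**Proof of Theorem 3.2.** We construct two laws whose correlations across runs of very short lifetimes have opposite signs and almost cancel after truncation. The tuning constants of Sec. 2 are no longer in force.

Let $K=\lceil(\log n)/\Lambda\rceil$. Take $M$ and $d_0,\dots,d_M$ from Lemma A.3 with $A=\max(1,2a)$, and put $d_j=0$ for $j>M$. Set $\delta=e^{-C_2\Lambda}$ and $\varepsilon=\delta^{s+4}$. Since $\log M=O(\Lambda)$, condition (A3) allows us to choose $C_2$ so that
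$$2MG(\delta)\le e^{-3\Lambda},\qquad M\varepsilon\to0.\tag{4.12}$$

We place the runs by a discrete version of Mandelbrot's random cutouts [12]. Let $L_i$, $i\in\mathbb Z$, be i.i.d. with $P(L_i=j)=\varepsilon|d_j|$ for $j\ge1$ and the remaining mass at $0$. Call $k$ *covered*, and put $Z_k=1$, if $i\le k<i+L_i$ for some $i$; otherwise put $Z_k=0$. Then $\kappa=P(Z_0=1)\le EL_0\le C\varepsilon$.

If $k$ is uncovered, the pattern to its right depends only on $L_i$, $i>k$. So the uncovered indices form a stationary renewal process. Let $\pi_j$ be the probability that an uncovered index is followed by exactly $j$ covered ones. Then $\pi_j\ge P(L_0=j)P(L_0=0)^j$, and (4.12) gives $\pi_j\ge\varepsilon|d_j|/2$ for all $j\ge0$. Define $\vartheta_j=\varepsilon d_j/(2\pi_j)\in[-1,1]$, with $\vartheta_j=0$ if $d_j=0$.

Let $\nu(x)=\delta^{-1}\nu_1(x/\delta)$, where $\nu_1$ is a fixed smooth density supported in $(0,1)$. Then $\nu_0=(1-\kappa\nu)/(1-\kappa)$ is a density, constant on $[1/2,1]$. Fix smooth functions $\xi_1,\xi_2$ with disjoint supports in $(1/2,1)$ such that $|\xi_i|\le1$, $\int\xi_i=0$ and $\int x\xi_i(x)\,dx\ne0$.

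The laws $P_+$ and $P_-$ are defined conditionally on $Z=\{Z_k\}$. The covered lifetimes are i.i.d. with density $\nu$. Independently of them, the uncovered lifetimes form a Markov chain with marginal density $\nu_0$, whose transition density across a run of $j\ge0$ covered indices is
$$\{1\pm\vartheta_j\xi_1(x)\xi_2(y)\}\nu_0(y).\tag{4.13}$$
Each kernel preserves $\nu_0$. Since $\xi_1\xi_2=0$, the composition of any two kernels equals $\nu_0(y)$.

**Lemma 4.5.** *Both laws belong to $\mathcal P_0$, and*
$$f_1^+(x,y)-f_1^-(x,y)=\frac{\varepsilon d_0}{1-\kappa}\,\xi_1(x)\xi_2(y).\tag{4.14}$$

**Proof.** Both laws are stationary, with marginal density $\kappa\nu+(1-\kappa)\nu_0=1$. The density $f_j^\pm$ is a mixture of the four tensor products of $\nu$ and $\nu_0$, the same for both signs, plus
$$\pm\frac{\varepsilon d_{j-1}}{2(1-\kappa)}\,\xi_1\otimes\xi_2.$$
This gives (4.14). The three products involving $\nu$ have weights at most $\kappa$ and $C^s$ norms $O(\delta^{-s-3})$, while $\nu_0\to1$ in $C^s$. Hence $\sup_j\|f_j^\pm-1\|_{C^s}\to0$, and (A2) holds.

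Let $A_1\in\sigma(X_i,i\le0)$ and $A_2\in\sigma(X_i,i\ge k)$. Given $Z$, these events are independent if some index strictly between $0$ and $k$ is uncovered. Otherwise their conditional covariance is bounded by $|\vartheta_j|$, where $j\ge k-1$ is the length of the run following the last uncovered index $\le0$. That run has length $j$ with probability at most $(j+1)\pi_j$.

Next, $P(A_1\mid Z)$ is a function of $L_i$, $i\le0$, and $P(A_2\mid Z)$ is a function of $Z_i$, $i\ge k$. The latter agrees with a function of $L_i$, $i\ge1$, unless an interval starting at some $i\le0$ covers $k$. This has probability at most $\varepsilon\sum_{j>k}j|d_j|$. Therefore
$$\alpha(k)\le3\varepsilon\sum_{j\ge k-1}(j+1)|d_j|.\tag{4.15}$$
Since $|d_j|\le e^{-2aj^b}$, the right side is at most $C\varepsilon e^{-ak^b}$, and (A1) holds. $\square$

**Lemma 4.6.** *The total variation distance between the laws of the sample under $P_+$ and $P_-$ tends to zero.*

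**Proof.** Let $H_1,H_2,\dots$ be the uncovered lifetimes with positive index, whether retained or not. Let $U_i$ count the retained covered items between $H_i$ and $H_{i+1}$, and let $U_0$ count those with positive index before $H_1$. Given these variables, the observed sequence has the same law under both signs. Indeed, it is obtained by attaching independent truncation times to the $H_i$, discarding those truncated, and inserting i.i.d. retained covered pairs. The law of $(U_0,H_1)$ is also the same under both signs.

Put $p=\int G\nu\le G(\delta)$. By (4.13), the conditional densities of $(U_i,H_{i+1})$ at $(r,y)$, given the preceding variables, differ by $\varepsilon d_r^*\xi_1(H_i)\xi_2(y)\nu_0(y)$, where
$$d_r^*=\sum_jd_j\binom jrp^r(1-p)^{j-r}.$$
Since $\{d_j\}$ annihilates polynomials of degree less than $K$,
$$\sum_rd_r^*y^r=\sum_jd_j\{1+p(y-1)\}^j=\sum_{i\ge K}p^i(y-1)^i\sum_jd_j\binom ji.$$
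Hence, by (4.12),
$$\sum_r|d_r^*|\le C\sum_{i\ge K}(2pM)^i\le C(2pM)^K\le Cn^{-3}.\tag{4.16}$$
So the laws of the first $n^2$ transitions are within $O(1/n)$ in total variation. These transitions cover the indices $1,\dots,n^2$. By Lemma A.1, those indices include $n$ retained ones with probability tending to one. $\square$

By (4.14), the two densities differ in $L^2$, and the two autocovariances differ in absolute value, by at least $c\varepsilon d_0$. By Lemma A.3 and (2.1), this is at least $e^{-C\Lambda}$. Le Cam's two-point inequality and Lemma 4.6 complete the proof of Theorem 3.2. $\square$

**Proof of Theorem 3.3.** Here $C_m$ denotes a constant that may depend on $m$.

For the lower bound, use the preceding construction with
$$K=M=m-1,\qquad d_j=2^{-K}(-1)^j\binom Kj,\qquad\delta=n^{-4/(\beta_1K)}.$$
By (4.15), both laws are $m$-dependent and $\alpha(1)\to0$. Bound (4.16) still holds, and the separation is at least $c2^{-K}n^{-4(s+4)/(\beta_1K)}$. This proves the lower bound. These laws eventually satisfy any strictly positive envelope $\bar\alpha$. Since $m$ is arbitrary, the last assertion follows.

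For the upper bound, use (2.3) with $K=m$, $\Lambda=(\log n)/\{10(m+2)\}$ and $\Pi(x)=\prod_{i=1}^m(1-x/i)$, with $t$ and $\delta$ defined from $\Lambda$ as in Sec. 2. Then $\Pi(k)\rho_k=0$ for all $k\ge1$. Lemma 4.3 applies with $a=b=1$ once $\Lambda$ is large, so its constant $c_1$ does not depend on $m$. The proof of Lemma 4.4 now bounds the left side of (4.1) by
$$C_m\big(t^{-m-2}n^{-1/8}+\delta+e^{-c_1\Lambda}+t^{m+1}\big).$$
As $t^{-m-2}=n^{1/20}$, this is at most $e^{-c\Lambda}$ for large $n$, with $c$ independent of $m$. The density bound follows as before. $\square$

## Appendix

We collect here the lemmas used above.

**Lemma A.1.** *Under (A1)–(A3), uniformly over $\mathcal P$, we have $\gamma\ge c$ and*
$$\operatorname{Var}\Big(\sum_{k=1}^h\Delta_k\Big)\le Ch,\qquad P\Big(\sum_{k=1}^h\Delta_k\le\gamma h/2\Big)\le C/h.$$
*If $b<1$, there is $a_0>0$ such that $q_j:=E\prod_{i=1}^j(1-g_i)\le Ce^{-a_0j^b}$.*

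**Proof.** The marginal density is at most $R$, so $\gamma\ge G(1/(2R))/2>0$. By conditioning on $\{X_k\}$, the pairs $(X_k,T_k)$ have the same mixing coefficients as the $X_k$. The two displayed bounds follow from the covariance inequality and Chebyshev's inequality. In particular, $q_j=P(\Delta_1=\dots=\Delta_j=0)\le C/j$.

If $b<1$, choose $\zeta<1/2$ with $2\zeta^b\ge1$. Keeping only the first and last $\lceil\zeta j\rceil$ indices, we find $a'>0$ and $j_1$ such that for $j\ge j_1$
$$q_j\le q_{\lceil\zeta j\rceil}^2+\tfrac14e^{-a'j^b},\qquad q_j\le\tfrac14.$$
For small $a_0\le a'$, the bound $q_j\le\frac12e^{-a_0j^b}$ holds on $j_1\le j\le j_1/\zeta$. The recursion extends it to all larger $j$. $\square$

The next two lemmas are weighted forms of approximate inclusion–exclusion and of its dual. For the problem on a finite range of integers, see Kahn *et al.* [9] and Buhrman *et al.* [2]. Placing zeros at the first integers and damping the remaining values is a device from that literature. The potential-theoretic method and the threshold $b=1/2$ are familiar in approximation with exponential weights [10]. We give direct proofs of the forms we need.

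**Lemma A.2.** *In each case below there is a polynomial $\Pi(x)=\sum_{r=0}^Kp_r\binom xr$ with $\Pi(0)=1$ and $|p_r|\le C^K$ that satisfies the stated bound.*

(i) *If $0<\tau\le1$ and $K\ge16/\tau$, then $\sum_{j\ge1}|\Pi(j)|e^{-\tau j}\le6\tau^{-1}e^{-\tau K/16}$. Here $C$ is absolute.*

(ii) *If $b\ge1/2$, $A>0$ and $K$ is large, then $\sum_{j\ge1}|\Pi(j)|e^{-Aj^b}\le e^{-c\lambda(K)}$. Here $c$ and $C$ depend on $A$ and $b$.*

**Proof.** Given $x_1,\dots,x_d>0$, put $\Gamma=\sum_lx_l^{-1/2}$ and $\mathcal E(y)=\prod_l(1+\mathrm iy/\sqrt{x_l})$. For real $y$, $\operatorname{Im}\mathcal E(y)$ is an odd polynomial with linear coefficient $\Gamma$. Hence
$$\Phi(x)=\frac{\{\operatorname{Im}\mathcal E(\sqrt x)\}^2}{\Gamma^2x}$$
is a polynomial of degree at most $d-1$ with $\Phi(0)=1$, and $0\le\Phi(x)\le(\Gamma^2x)^{-1}\prod_l(1+x/x_l)$ for $x>0$.

Let $\Pi(x)=\Phi(x)^m\prod_{i=1}^m(1-x/i)$, which has degree at most $md$. At an integer $j\ge1$, the last product has modulus $\binom{j-1}m\le(ej/m)^m$. Therefore
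$$m\Gamma^2\ge e^2\quad\Longrightarrow\quad|\Pi(j)|\le e^{-m}\prod_{l=1}^d(1+j/x_l)^m\quad(j\ge1).\tag{A.1}$$

For (i), take $d=\lceil2e^2/\tau\rceil\le16/\tau$, $m=\lfloor K/d\rfloor$ and $x_l=2md/\tau$. Then $m\Gamma^2=d\tau/2\ge e^2$, so $|\Pi(j)|\le e^{-m+\tau j/2}$. Summing over $j$ proves (i). Taking $\tau=\min(A,1)$ proves (ii) for $b=1$.

For $1/2\le b<1$, let $I_b=\int_0^\infty\log(1+y^{-1/b})\,dy<\infty$. Take
$$x_l=(2I_bml/A)^{1/b},\qquad m=\lfloor c_3\lambda(K)\rfloor,\qquad d=\lfloor K/m\rfloor.$$
Comparison with an integral gives $m\sum_l\log(1+j/x_l)\le Aj^b/2$. Also, for large $K$,
$$m\Gamma^2=(A/2I_b)^{1/b}\,m^{1-1/b}\Big(\sum_{l=1}^dl^{-1/(2b)}\Big)^2\ge(A/2I_b)^{1/b}\frac{\lambda(K)}{4m},$$
which exceeds $e^2$ if $c_3$ is small. By (A.1), $|\Pi(j)|\le e^{-m+Aj^b/2}$, and (ii) follows.

For $b>1$, take $\Pi(x)=\prod_{i=1}^K(1-x/i)$. The sum in (ii) is then at most $\sum_{j>K}2^je^{-Aj^b}\le e^{-AK^b/2}$.

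In every case $p_r$ is the $r$th forward difference of $\Pi$ at $0$, so $|p_r|\le2^K\max_{0\le j\le K}|\Pi(j)|\le C^K$. $\square$

**Lemma A.3.** *Let $b>0$ and $A\ge1$. For large $K$, put $M=\max(K,\lceil K^{1/b}\rceil)$. There are real numbers $d_0,\dots,d_M$ such that*
$$|d_j|\le e^{-Aj^b},\qquad d_0\ge e^{-C\lambda(K)},$$
*and $\sum_jd_j\Pi(j)=0$ for every polynomial $\Pi$ of degree less than $K$.*

**Proof.** For $b\ge1$, take $d_j=2^{-K}e^{-AK^b}(-1)^j\binom Kj$.

Let $b<1$. Put $M_i=2^{-i}M$ and $m=4\big(A\sum_{0\le i\le\log_2M}M_i^{b-1/2}\big)^2$. For large $K$ we have $1\le m\le M$ and $m+\log M\le C\lambda(K)$. Define
$$\varrho_0(y)=Ay^{-1/2}\sum_{i\ge0:\,M_i\ge m}M_i^{b-1/2}I(0<y\le M_i),\qquad U_0(x)=\int\log|1-x/y|\,\varrho_0(y)\,dy.$$
Since $\int_0^\infty\log|1-x/y|\,y^{-1/2}dy=0$, for $0\le x\le Y$ we have
$$\int_0^Y\log|1-x/y|\,y^{-1/2}dy=-\int_Y^\infty\log(1-x/y)\,y^{-1/2}dy\ge2x/\sqrt Y.$$
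For $x\ge Y$ the left side is increasing in $x$, so it stays positive. If $m\le x\le M$, the term with $x\le M_i<2x$ alone gives $U_0(x)\ge Ax^b$. Thus $U_0(x)\ge Ax^b-Am$ on $[0,M]$.

On $(0,m]$ we have $\varrho_0(y)=\Gamma y^{-1/2}$ for some $\Gamma\le\sqrt m/2$. Replace $\varrho_0$ there by its average $2\Gamma/\sqrt m$, and call the result $\varrho$. Then $0\le\varrho\le1$ and $\int\varrho\ge2AM^b\ge2K$. The corresponding potential $U$ satisfies
$$U(x)-U_0(x)=\Gamma\sqrt m\int_0^1\log\Big|1-\frac{x}{my}\Big|\,(2-y^{-1/2})\,dy.$$
This integral is bounded in $x$. For $x\le2m$, use Hölder's inequality. For $x>2m$, subtract $\log(x/m)$ from the logarithm, using $\int_0^1(2-y^{-1/2})\,dy=0$. Hence $U(x)\ge Ax^b-Cm$ on $[0,M]$.

Put $N(y)=\int_0^y\varrho$, and let $S$ be the set of $j\in\{1,\dots,M\}$ with $\lfloor N(j)\rfloor>\lfloor N(j-1)\rfloor$. Since $\varrho\le1$, we have $|S|\ge K$, and the counting function of $S$ differs from $N$ by at most $2$. For $x\in S$, the function
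$$\varphi_x(y)=\log\max(|y-x|,1)-\log\max(y,1)$$
has supremum norm and total variation $O(\log M)$ on $[0,M]$. Integration by parts gives $\sum_{j\in S}\varphi_x(j)=\int\varphi_x\varrho+O(\log M)$. Also $\int\varphi_x\varrho=U(x)+O(1)$, because $\varrho\le1$. Consequently, for some constant $C_3$,
$$\sum_{j\in S\setminus\{x\}}\log|1-x/j|\ge Ax^b-C_3\lambda(K),\qquad x\in S.\tag{A.2}$$

Take $d_0=e^{-C_3\lambda(K)}$, $d_x=-d_0\prod_{j\in S\setminus\{x\}}(1-x/j)^{-1}$ for $x\in S$, and $d_j=0$ otherwise. The size bounds follow from (A.2). The identity $\sum_jd_j\Pi(j)=0$ is Lagrange's interpolation formula on $S$, evaluated at $0$. $\square$

## References

1. N. Bahamonde, P. Doukhan and E. Moulines, Estimation of the autocovariance function with missing observations, arXiv:1004.3717.
2. H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, Bounds for small-error and zero-error quantum algorithms, in *Proc. 40th IEEE FOCS* (1999) 358–368.
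3. J.-J. Cai and H.-Y. Liang, Nonlinear wavelet density estimation for truncated and dependent observations, *Int. J. Wavelets Multiresolut. Inf. Process.* **9** (2011) 587–609.
4. X. Chen, A. De, C. H. Lee, R. A. Servedio and S. Sinha, Polynomial-time trace reconstruction in the smoothed complexity model, arXiv:2008.12386.
5. A. Cohen, I. Daubechies and P. Vial, Wavelets on the interval and fast wavelet transforms, *Appl. Comput. Harmon. Anal.* **1** (1993) 54–81.
6. J. R. Cook and L. A. Stefanski, Simulation-extrapolation estimation in parametric measurement error models, *J. Amer. Statist. Assoc.* **89** (1994) 1314–1328.
7. P. Doukhan, *Mixing: Properties and Examples* (Springer, 1994).
8. P. Hall and P. Patil, Formulae for mean integrated squared error of nonlinear wavelet-based density estimators, *Ann. Statist.* **23** (1995) 905–928.
9. J. Kahn, N. Linial and A. Samorodnitsky, Inclusion-exclusion: exact and approximate, *Combinatorica* **16** (1996) 465–477.
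10. D. S. Lubinsky, A survey of weighted polynomial approximation with exponential weights, *Surv. Approx. Theory* **3** (2007) 1–105.
11. D. Lynden-Bell, A method of allowing for known observational selection in small samples applied to 3CR quasars, *Mon. Not. R. Astron. Soc.* **155** (1971) 95–118.
12. B. B. Mandelbrot, Renewal sets and random cutouts, *Z. Wahrsch. Verw. Gebiete* **22** (1972) 145–157.
13. K. Mazooji and I. Shomorony, Substring density estimation from traces, arXiv:2210.10917.
14. Y. Polyanskiy, A. T. Suresh and Y. Wu, Sample complexity of population recovery, arXiv:1702.05574.
15. I. Rubinstein, The quasi-probability method and applications for trace reconstruction, arXiv:2410.11980.
16. L. Saulis and V. A. Statulevičius, *Limit Theorems for Large Deviations* (Kluwer, 1991).
17. H. S. Shapiro and R. A. Silverman, Alias-free sampling of random noise, *J. Soc. Indust. Appl. Math.* **8** (1960) 225–248.
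18. W. Stute and J.-L. Wang, The central limit theorem under random truncation, *Bernoulli* **14** (2008) 604–622.
19. L. Sun and X. Zhou, Survival function and density estimation for truncated dependent data, *Statist. Probab. Lett.* **52** (2001) 47–57.
20. M. Woodroofe, Estimating a distribution function with truncated data, *Ann. Statist.* **13** (1985) 163–177.
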